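# Separable Neural Networks at Fixed Rank: A Harmonic-Mean Law for Spectral Bias near Regular Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable neural networks (SepNNs) build a function of $D$ variables from $D$ univariate factor networks. Their spectral bias has been characterized when width and decomposition rank are both infinite, while the fixed ranks used in practice were left open. This work treats fixed rank, for the population square loss at infinite width, with initial factors in the reproducing kernel Hilbert spaces of the factor kernels (as holds for ReLU). First, we determine the convergence rate near a regular (nondegenerate up to symmetry) local minimizer of a CP or tensor-train SepNN, in any dimension and at any rank. If its factors have uniform power-law source exponents $s_1,\dots,s_D\in(0,1]$, not all equal to 1, then gradient flow has excess loss $\Theta(t^{-\beta})$, where $\beta$ is the **harmonic mean** of the $s_d$. For a representable target, the infinite-rank exponent is at most $\min_d s_d$. For ReLU factors and the indicator of an interior box, it is at most $D/(4D-2)$, against $1/2$ at rank one. Second, the same law holds in accumulated step size for gradient descent with line search that stays near the minimizer, and it holds under separable preconditioning. Third, for $D=2$ and every square-integrable target with a singular value gap at rank $R$, an initial phase with an arbitrarily small ridge penalty almost surely leads from Gaussian initialization to the best rank-$R$ approximation.

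## 1 Introduction

SepNNs evaluate a function on a grid of $n^D$ points with only $nD$ passes through small networks. This has made them useful for implicit neural representations (Liang et al., 2022) and physics-informed learning (Cho et al., 2023). Writing $\mathbf u=(u_1,\dots,u_D)$ for the factors, we consider the formats

$$\text{(CP)}\quad F(\mathbf u)=\sum_{r=1}^R u_{1,r}(x_1)\cdots u_{D,r}(x_D),\qquad\qquad \text{(TT)}\quad F(\mathbf u)=u_1(x_1)u_2(x_2)\cdots u_D(x_D).$$

In the tensor-train (TT) format, $u_d(x_d)$ is an $R_{d-1}\times R_d$ matrix and $R_0=R_D=1$. We regard the bivariate CP network as the case $D=2$ of TT.

Luo & Meng (2026) showed that a CP SepNN of infinite width and infinite rank trains as a linear model with a deterministic neural tangent kernel (NTK). They derived its spectral bias from that kernel and proposed a separable preconditioner, SepPGD. At fixed rank they found that the NTK is random, and they left convergence guarantees open.

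The difficulty is that the fixed-rank dynamics remain nonconvex at infinite width. Moreover, for a target with edges, the weights must travel an unbounded distance, so there is no equilibrium about which to linearize. We ask three questions: 1) What is the spectral bias at fixed rank? 2) How do finite steps and preconditioning affect it? 3) When does training reach the global optimum? Our contributions, all for the population loss at infinite width, are as follows.

- Near a regular minimizer whose factors satisfy power-law source conditions, we prove matching upper and lower bounds on the excess loss (Theorem 1). The exponent is the harmonic mean of the one-dimensional exponents. The target need not have low rank, and the factors need not align with kernel eigenfunctions. For representable targets this exponent is at least the infinite-rank one, and it can be strictly larger (Proposition 2).
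- We extend the law to gradient descent with line search (Theorem 2). For representable targets, we show that SepPGD leaves the exponent unchanged (Corollary 2).
- We prove global convergence in two cases (Theorem 3). One is $D=2$ at any rank with a singular value gap, after a phase with a small ridge penalty. The other is a rank-one network and target in any dimension, once the loss is below that of the zero function.

## 2 Fixed-Rank Regime of SepNN

**Factor Flow.** Let $\mu_1,\dots,\mu_D$ be probability measures on $[0,1]$, and let $Y\in L^2(\mu_1\otimes\cdots\otimes\mu_D)$ be the target. Unmarked norms and inner products of functions are those of $L^2$. The factor $u_d$ consists of $p_d$ scalar functions, its *entries*, where $p_d=R$ or $R_{d-1}R_d$. It is parameterized as $W^{-1/2}\sum_{i\le W}a_i\varphi(w_ix+b_i)$, with $a_i\in\mathbb R^{p_d}$ and standard Gaussian initial weights. Let $C_d$ and $K_d$ be the integral operators on $L^2(\mu_d)$ with kernels

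$$c(x,x')=\mathbb E\,\varphi(wx+b)\varphi(wx'+b),\qquad k(x,x')=c(x,x')+(1+xx')\,\mathbb E\,\dot\varphi(wx+b)\dot\varphi(wx'+b).$$

An operator with index $d$ acts entrywise on $u_d$, and on the variable $x_d$ of a multivariate function. The loss is

$$L(\mathbf u)=\tfrac12\big\langle F(\mathbf u)-Y,\;S\,(F(\mathbf u)-Y)\big\rangle .$$

Here $S$ is bounded, positive, boundedly invertible, and commutes with every $K_d$. Plain training has $S=I$. A prefactor $R^{-1/2}$ in $F$ would only rescale the target and the time.

**Proposition 1** (Infinite width at fixed rank). *Let $\varphi$ be $C^1$ with bounded derivative, or let $\varphi$ be ReLU and the $\mu_d$ atomless. Train the weights by gradient flow on $L$. As $W\to\infty$, the factors converge in law in $C([0,T];L^2)$, for each $T$, to the solution of*

$$\dot u_d=-K_d\,\partial_dL(\mathbf u),\qquad d=1,\dots,D. \tag{1}$$

*Here $\partial_dL$ is the $L^2$ gradient, and the initial entries are independent centered Gaussian processes with covariance $c$.*

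This is the usual lazy-training argument (Jacot et al., 2018; Chizat et al., 2019), applied to each factor. All later results concern (1) and its variants.

Throughout, each $K_d$ is assumed compact, positive and injective. Its reproducing kernel Hilbert space (RKHS) is $H_d=K_d^{1/2}L^2(\mu_d)$, with norm $\|w\|_H=\|K_d^{-1/2}w\|$. We assume that $\mathbf u(0)$ belongs to $\mathcal H=\bigoplus_dH_d^{p_d}$. Then (1) is the gradient flow $\dot{\mathbf u}=-\nabla L$ in $\mathcal H$.

**Lemma 1** (ReLU factors). *For ReLU and Lebesgue measure, $K_d$ is injective and $H_d=H^1[0,1]$ with an equivalent norm. The initialization in Proposition 1 is a nondegenerate Gaussian element of $\mathcal H$.*

Sobolev descriptions of ReLU kernels are well known (Bietti & Bach, 2021). We include a proof for completeness.

**Regular Minimizers.** A *gauge transformation* changes the factors without changing $F$. For CP, it multiplies $u_{d,r}$ by scalars $g_{d,r}$ with $\prod_dg_{d,r}=1$. For TT, it replaces $u_d$ by $g_{d-1}^{-1}u_dg_d$, where the $g_d$ are invertible matrices and $g_0=g_D=1$. Let $\mathcal I(\mathbf u)$ be the list of the $R$ rank-one terms for CP, and let $\mathcal I(\mathbf u)=F(\mathbf u)$ for TT. Both are gauge invariant.

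**Definition 1** (Regular minimizer). *Let $\mathbf u^*$ have $L^2$ entries, with $F^*:=F(\mathbf u^*)\ne0$. Assume that all entries are nonzero (CP), or that the entries of each $u_d^*$ are linearly independent (TT). Put $\varepsilon(\mathbf u)=L(\mathbf u)-L(\mathbf u^*)$. We call $\mathbf u^*$ regular if there are $r_0,C>0$ such that every $\mathbf u$ with $L^2$ entries and $\|\mathcal I(\mathbf u)-\mathcal I(\mathbf u^*)\|\le r_0$ has a gauge transform $\hat{\mathbf u}$ satisfying*

$$\|\hat{\mathbf u}-\mathbf u^*\|^2\le C\,\varepsilon(\mathbf u). \tag{2}$$

This is quadratic growth modulo symmetry, the kind of hypothesis used in local analyses of tensor decomposition (Uschmajew, 2012). It does not require $\mathbf u^*\in\mathcal H$. For a sufficiently small $\varepsilon_0>0$, define the *basin*

$$\mathcal B=\{\mathbf u\in\mathcal H:\ \|\mathcal I(\mathbf u)-\mathcal I(\mathbf u^*)\|<r_0,\ \ \varepsilon(\mathbf u)<\varepsilon_0\}.$$

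It is open and nonempty. By (2), its points satisfy $\|\mathcal I(\mathbf u)-\mathcal I(\mathbf u^*)\|\le r_0/2$, so the flow cannot leave it.

**Lemma 2** (Examples). *The following are regular minimizers.*

*(a) For $D=2$, $S=I$ and a target with singular values $\sigma_R(Y)>\sigma_{R+1}(Y)$: any factorization of its best rank-$R$ approximation $Y_R$.*

*(b) For TT: any $\mathbf u^*$ with $F(\mathbf u^*)=Y$ and linearly independent entries in each factor.*

*(c) For CP with $D\ge3$: any $\mathbf u^*$ satisfying the same two conditions.*

*In cases (a) and (b), $\mathcal B$ is the whole sublevel set $\{\varepsilon<\varepsilon_0\}$.*

## 3 Harmonic-Mean Law and Spectral Bias Characterization

**Source Exponents.** The difficulty of a univariate function $v$ is measured by its kernel ridge objective

$$\mathcal K_d(v,\tau)=\min_{w\in H_d}\Big(\|w-v\|^2+\frac{\|w\|_H^2}{\tau}\Big)=\langle v,(I+\tau K_d)^{-1}v\rangle=\int_0^\infty e^{-r}\,\|e^{-r\tau K_d/2}v\|^2\,dr. \tag{3}$$

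Suppose that a factor network, trained alone from zero, learns $v$ with squared error $\asymp t^{-s}$ for some $s<1$. Then $\mathcal K_d(v,\tau)\asymp\tau^{-s}$. For nonzero $v\in H_d$ we have $\mathcal K_d(v,\tau)\asymp\tau^{-1}$.

Let $\mathcal V_d$ be the span of the entries of $u_d^*$. Given $s_1,\dots,s_D\in(0,1]$, put

$$\beta=\frac{D}{1/s_1+\cdots+1/s_D},\qquad s_{\min}=\min_ds_d,\qquad T_d=(I+\tau^{1/s_d}K_d)^{-1/2}.$$

The simplest hypothesis is that the exponents are *uniform*:

- **(U)** $\mathcal K_d(v,\tau)\asymp\tau^{-s_d}\|v\|^2$ for all $d$, all $v\in\mathcal V_d$ and all $\tau\ge1$.

Two weaker conditions allow rough and smooth entries on the same axis:

- **(A1)** $\mathcal K_d(v,M\tau)\le CM^{-s_d}\,\mathcal K_d(v,\tau)$ for all $d$, all $v\in\mathcal V_d$ and all $M,\tau\ge1$.
- **(A2)** $\|T_1\cdots T_DF^*\|^2\ge c\,\tau^{-D}$ for all $\tau\ge1$.

Condition (U) clearly implies (A1). It implies (A2) because $F^*\in\bigotimes_d\mathcal V_d$ and tensor products preserve the order of positive semidefinite forms.

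**Theorem 1** (Harmonic-mean law). *Let $\mathbf u^*$ be a regular minimizer of a CP or TT SepNN, and let the flow (1) enter $\mathcal B$. Then $\varepsilon(\mathbf u(t))\to0$ and $F(\mathbf u(t))\to F^*$. If $\beta<1$, the following hold for all large $t$, with constants independent of $t$.*

*(i) Under (A1), $\varepsilon(\mathbf u(t))\le Ct^{-\beta}$ and $\|\mathbf u(t)\|_H^2\le Ct^{1-\beta}$.*

*(ii) Under (A1) and (A2),*

$$\varepsilon(\mathbf u(t))\asymp t^{-\beta},\qquad \|\mathbf u(t)\|_H^2\asymp t^{1-\beta}.$$

*(iii) Under (U), in addition, $\|u_d(t)\|^2\asymp t^{1-\beta/s_d}$ for each $d$.*

The proof is in Appendix Sections A.4–A.5. Its outline is as follows.

Accuracy $\varepsilon$ on axis $d$ costs a squared RKHS norm of order $\varepsilon^{1-1/s_d}$. Gauge transformations move norm between factors, so the least total cost is the geometric mean $\varepsilon^{1-1/\beta}$. A gauge-invariant gradient inequality shows that $\varepsilon$ is at most of order $t^{-1}\sup_{t'\le t}\|\mathbf u(t')\|_H^2$. These two relations give the exponent $\beta$, provided that the flow accumulates no unnecessary norm.

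The main step is to prove this last property. The norm stored at high frequencies can grow only as fast as the tail of the minimizer feeds it. Any excess norm must therefore sit at low frequencies. A conservation law forces it to appear in all factors at once, which would make their product too large to approximate $F^*$.

**Remark 1.** Part (iii) describes the mechanism. The effective learning rate of axis $d$ is $\prod_{d'\ne d}\|u_{d'}\|^2\asymp t^{\beta/s_d-1}$. Training thus speeds up the rough axes and slows down the smooth ones. With one rough axis among many smooth ones, $\beta$ is close to 1.

**Targets with Edges.** For a piecewise $H^1$ function $v$ with finitely many jumps, let $Jv$ be its vector of jumps. Applying $J$ along several axes of $F^*$ gives its *iterated jump*.

**Corollary 1.** *Use ReLU factors and Lebesgue measure. Suppose that the entries of a regular minimizer are piecewise $H^1$ on $q\ge1$ axes and belong to $H^1$ on the others. Then every flow entering $\mathcal B$ has excess loss $O(t^{-D/(D+q)})$. This order is exact if the iterated jump of $F^*$ along those $q$ axes is nonzero.*

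**Comparison with Infinite Rank.** The limiting NTK of Luo & Meng (2026) is the operator $\mathbf K_\infty=\sum_dK_d\prod_{d'\ne d}C_{d'}$. Its expected loss, from a centered random or zero initial function $f_0$, is $L_\infty(t)=\frac12\mathbb E\|e^{-t\mathbf K_\infty}(Y-f_0)\|^2$.

**Proposition 2** (Limits of the infinite-rank NTK). *Let $Y=F^*$ satisfy (A1) and (A2) with $\beta<1$. Then $\limsup_{t\to\infty}t^{s_{\min}}L_\infty(t)>0$. In the setting of Corollary 1 with nonzero iterated jump, $\limsup_{t\to\infty}t^{q/(4q-2)}L_\infty(t)>0$.*

Table 1: Loss exponents for a representable target with nonzero iterated jump along $q$ axes, using ReLU factors.

| $(D,q)$ | $(2,1)$ | $(2,2)$ | $(3,1)$ | $(3,3)$ | general |
|---|---|---|---|---|---|
| Fixed rank, in $\mathcal B$ (exact) | $2/3$ | $1/2$ | $3/4$ | $1/2$ | $D/(D+q)$ |
| Infinite rank (at most) | $1/2$ | $1/3$ | $1/2$ | $3/10$ | $q/(4q-2)$ |

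**Related Work.** The closest earlier results concern linear networks on power-law data. Using dynamical mean-field theory, Bordelon et al. (2025) found that feature learning raises a source exponent $s<1$ to $2s/(1+s)$, through growth of the kernel. Watanabe et al. (2026) show that depth improves training-time scaling on difficult tasks. A depth-$D$ linear chain of width one is the special case $s_2=\dots=s_D=1$ of our model. For $D=2$, Theorem 1 then returns $2s/(1+s)$, and we claim no priority for the exponents of such chains. The new content is a two-sided theorem in which every factor has its own infinite spectrum, several rough factors compete, and the rank and target are general.

The conservation law we use is standard (Arora et al., 2018; Du et al., 2018; Razin et al., 2021). Lemma 5 below is an elementary instance of the principle of Kempf & Ness (1979).

## 4 Gradient Descent, Preconditioning, and Global Convergence

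**Finite Step Sizes.** By Remark 1, unequal exponents make some learning rates grow without bound. Flow time must therefore be distinguished from the number of iterations. A *descent sequence* is an iteration $\mathbf u_{k+1}=\mathbf u_k-\eta_k\nabla L(\mathbf u_k)$ with $0<\eta_k\le1$, with $t_k:=\sum_{j<k}\eta_j\to\infty$, and with

$$L(\mathbf u_{k+1})\le L(\mathbf u_k)-\tfrac12\eta_k\|\nabla L(\mathbf u_k)\|_H^2 . \tag{4}$$

*Backtracking* takes the largest $\eta_k\in\{1,\frac12,\frac14,\dots\}$ satisfying (4).

**Theorem 2** (Gradient descent). *The conclusions of Theorem 1 hold at $t=t_k$ for every descent sequence that eventually stays in $\mathcal B$. Backtracking produces a descent sequence. If that sequence eventually stays in $\mathcal B$, and (U) holds with $\beta<1$, then*

$$\varepsilon(\mathbf u_k)=O(k^{-s_{\min}}).$$

*If moreover all $s_d$ equal $s$, then $\varepsilon(\mathbf u_k)\asymp k^{-s}$.*

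In cases (a) and (b) of Lemma 2, a descent sequence that enters $\mathcal B$ stays there. Under (U), the exponent per iteration is thus at least that of the roughest one-dimensional problem, in every dimension.

**SepPGD.** With preconditioners built from the limiting factor kernels, SepPGD is gradient descent on $L$ with $S=\sum_dS_d$. Here $S_d=\min\{1,\lambda_{d,\ell}/K_d\}$ as a function of $K_d$, and $\lambda_{d,\ell}$ is the $\ell$-th largest eigenvalue of $K_d$. This $S$ meets our assumptions for each fixed $\ell$. Since (A1) and (A2) do not involve $S$, we obtain the following.

**Corollary 2.** *For the targets of Lemma 2(b) and (c), assume (A1), (A2) and $\beta<1$. Then the SepPGD flow in $\mathcal B$ has loss $\Theta(t^{-\beta})$ for every fixed $\ell$. Flattening finitely many eigenvalues changes only the constants.*

**Prior Arts on Global Convergence.** Almost-sure global convergence of matrix factorization is known in finite dimensions (Bah et al., 2022), through avoidance of strict saddles (Lee et al., 2016). In function space, Ryu et al. (2024) characterize the global minimizers of the low-rank objective. General landscape guarantees require a rank that grows with the condition number (Zhang, 2022), which is infinite in the metric of $\mathcal H$. Here even the saddles may lie outside $\mathcal H$. A small ridge penalty removes this obstruction.

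**Theorem 3** (Reaching the basin). *Let $S=I$.*

*(a) Let $D=2$, let $Y\in L^2$ satisfy $\sigma_R(Y)>\sigma_{R+1}(Y)$, and let $\mathbf u(0)$ be a nondegenerate Gaussian element of $\mathcal H$. There is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0)$, the gradient flow of $L+\frac\gamma2\|\mathbf u\|_H^2$ almost surely lies in the basin of $Y_R$ from some finite time on. If the penalty is removed at any later time, then $F\to Y_R$ and Theorems 1 and 2 apply.*

*(b) Let $D\ge2$, let $R=1$, and let $Y\ne0$ be a product of univariate functions. Every flow (1) or descent sequence whose loss is ever below $\frac12\|Y\|^2$ enters the basin of $Y$. This condition holds almost surely if $u_1(0)=0$ and the other factors are nondegenerate Gaussians.*

The initialization in (b) is obtained by subtracting the initial output from one factor network. With it, ReLU backtracking descent at rank one almost surely learns the indicator of a box in the interior of $[0,1]^D$ with loss $\Theta(k^{-1/2})$, for every $D$.

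## 5 Conclusions and Discussions

Near a regular minimizer with power-law factors, the spectral bias of a fixed-rank SepNN is governed by the harmonic mean of $D$ one-dimensional exponents. The infinite-rank NTK can predict a strictly slower rate, so a small rank can improve training as well as reduce its cost.

The results have the following limits. Width tends to infinity before time does, and the loss is the population loss. On a fixed finite grid every factor lies in the RKHS, so the power law does not describe the final phase there. Regularity excludes redundant rank. If all entries of $\mathbf u^*$ lie in the RKHS, Theorem 1 gives $O(t^{-b})$ for every $b<1$, which is not sharp. Finally, the unpenalized flow from a nondegenerate Gaussian enters $\mathcal B$ with positive probability, since $\mathcal B$ is open. We have not proved that the penalty in Theorem 3(a) can be omitted.

## A Appendix

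Positive constants $c,C$ may change from line to line. We write $m=\|\mathbf u\|_H^2$, and $\top$ denotes the $L^2$ adjoint.

### A.1 Proof of Proposition 1

Let $\omega=(a,w,b)$ be the weights of one neuron, and let $j(\omega)$ be the derivative of $\omega\mapsto a\varphi(w\,\cdot+b)\in L^2(\mu_d)^{p_d}$. Then $\|j(\omega)\|\le C(1+|\omega|)$, and $j$ is continuous outside $\{w=b=0\}$. For ReLU we set $\dot\varphi(0)=0$ and take any absolutely continuous solution of the weight flow.

If $\nu_t$ is the empirical law of the neurons of factor $d$, that factor has velocity $-(\int jj^\top d\nu_t)\,\partial_dL$. The energy identity gives

$$\sum_i|\omega_i(t)-\omega_i(0)|^2\le tL(0),$$

and $L(0)$ is bounded in probability. Hence $\nu_t$ converges in probability to the standard Gaussian law in the 2-Wasserstein distance, uniformly for $t\le T$. The integrand $jj^\top$ is almost everywhere continuous and has quadratic growth. Therefore $\int jj^\top d\nu_t\to\mathbb E\,jj^\top=K_d$ in operator norm, uniformly for $t\le T$.

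The initial factors converge in law by the Hilbert space central limit theorem. The energy identity bounds the factors in $L^2$ on $[0,T]$, both at finite width and for (1). Since $\partial_dL$ is Lipschitz on bounded sets, Gronwall's inequality finishes the proof. $\square$

### A.2 Proof of Lemma 1

The RKHS of $k$ consists of the functions

$$x\mapsto\mathbb E\big[\alpha\,\varphi(wx+b)+(\xi x+\zeta)\mathbf 1\{wx+b>0\}\big],$$

where $\alpha,\xi,\zeta$ are square-integrable functions of $(w,b)$. It carries the quotient norm.

The first term is bounded into $H^1$ because $\mathbb E\|\varphi(w\,\cdot+b)\|_{H^1}^2<\infty$. The kink $-b/w$ has the Cauchy density $\pi$ and is independent of the sign of $w$. Conditioning on both gives

$$\mathbb E[\zeta\mathbf 1\{wx+b>0\}]=\int_{-\infty}^x\zeta_+\pi+\int_x^\infty\zeta_-\pi,$$

with arbitrary $\zeta_\pm\in L^2(\pi)$. Since $\pi$ is bounded above and below on $[0,1]$, this is a bounded surjection onto $H^1[0,1]$. The $\xi$ term is $x$ times a term of the same form. The open mapping theorem gives the equivalence of norms, and the density of $H^1$ in $L^2$ gives injectivity.

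The same second moment bound shows that $c$ is the covariance of a Gaussian measure on $H^1$. It is nondegenerate because the functions $\varphi(w\,\cdot+b)$ depend continuously on $(w,b)$ in $H^1$ for $w\ne0$ and span a dense subspace. $\square$

### A.3 Proof of Lemma 2

Consider TT first. The $R_d$ entries of the row $u_1^*\cdots u_d^*$ are linearly independent, as are those of the column $u_{d+1}^*\cdots u_D^*$. Let $A_d$ and $B_d$ denote contraction with dual families, with $A_0=1$. Then $A_dF^*B_d=I$ for $1\le d<D$.

If $F=F(\mathbf u)$ is near $F^*$, then $A_dFB_d$ is invertible. So is its left factor $\alpha_d=A_d(u_1\cdots u_d)$. With $\alpha_0=1$, the gauge transform

$$\hat u_d=\alpha_{d-1}u_d\alpha_d^{-1}=(A_{d-1}FB_d)(A_dFB_d)^{-1}\quad(d<D),\qquad \hat u_D=\alpha_{D-1}u_D=A_{D-1}F$$

is a smooth function of $F$ and equals $\mathbf u^*$ at $F^*$. Thus $\|\hat{\mathbf u}-\mathbf u^*\|\le C\|F-F^*\|$.

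For (a) and (b), it remains to show that $\|F-F^*\|^2\le C\varepsilon$ for all $\mathbf u$. In (b) this follows from the invertibility of $S$. In (a), view functions as Hilbert–Schmidt operators. Let $\Pi$ be a rank-$R$ orthogonal projector whose range contains that of $F$, and let $\Pi_*$ project onto the range of $Y_R$. Expanding in left singular functions of $Y$,

$$2\varepsilon=\|F-\Pi Y\|^2+\operatorname{tr}\big((\Pi_*-\Pi)YY^\top\big)\ge\|F-\Pi Y\|^2+\tfrac12(\sigma_R^2-\sigma_{R+1}^2)\|\Pi-\Pi_*\|^2 .$$

Also $\|F-Y_R\|\le\|F-\Pi Y\|+\sigma_1\|\Pi-\Pi_*\|$, which proves the bound.

For (c), apply the rank-one TT construction to each term. This gives $\hat{\mathbf u}=\mathbf u^*+\mathbf e$ with $\mathbf e$ small. Let $(\ell_{d,r})_r$ be dual to $(u_{d,r}^*)_r$, and rescale so that $\ell_{d,r}(e_{d,r})=0$ for $d\ge2$. Contract $F-Y$ with $\ell_{d',r}$ on every axis $d'\ne d$. Since $D\ge3$, terms with another rank index vanish to first order. Up to $O(\|\mathbf e\|^2)$, the result is $e_{1,r}$ for $d=1$, and $e_{d,r}+\ell_{1,r}(e_{1,r})u_{d,r}^*$ for $d\ge2$. Hence $\|\mathbf e\|\le C\|F-Y\|+C\|\mathbf e\|^2$, which gives (2) for small $r_0$. $\square$

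### A.4 Four Estimates

For $\mathbf u\in\mathcal B$, write $\hat{\mathbf u}=\mathbf u^*+\mathbf e$ as in (2), so that $\|\mathbf e\|^2\le C\varepsilon$. Regard each factor as a row of $p_d$ functions. The gauge transformation from $\hat{\mathbf u}$ back to $\mathbf u$ is then $u_d=\hat u_dG_d$, with $G_d$ invertible.

Let $(z_{d,i})_i$ be an orthonormal eigenbasis of $G_dG_d^\top$, with eigenvalues $\kappa_{d,i}$. For CP, take the coordinate basis. For every row $w_d$, in both the $L^2$ and the RKHS norm,

$$\|w_dG_d\|^2=\sum_i\kappa_{d,i}\|w_dz_{d,i}\|^2 . \tag{5}$$

By Definition 1, the functions $v_{d,i}=u_d^*z_{d,i}\in\mathcal V_d$ satisfy $c\le\|v_{d,i}\|\le C$. For small $\varepsilon_0$, it follows that $\|\hat u_dz_{d,i}\|_H\ge c$. These constants do not depend on $G_d$.

**Lemma 3** (Gradient inequality). *For each $\delta>0$, the product $\sqrt m\,\|\nabla L\|_H$ is bounded away from zero on $\mathcal B\cap\{\varepsilon\ge\delta\}$. Under (A1), $\sqrt m\,\|\nabla L\|_H\ge c\,\varepsilon$ on $\mathcal B$.*

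*Proof.* The loss is a polynomial in the $L^2$ factors, and its differential $\mathrm dL$ vanishes at $\mathbf u^*$. Taylor expansion gives

$$\mathrm dL(\hat{\mathbf u})[\mathbf e]=2\varepsilon+O(\varepsilon^{3/2}),\qquad \|\mathrm dL(\hat{\mathbf u})\|\le C\sqrt\varepsilon .$$

So there is $\theta>0$ such that $\|\mathbf w-\mathbf u^*\|^2\le\theta\varepsilon$ implies $\mathrm dL(\hat{\mathbf u})[\hat{\mathbf u}-\mathbf w]\ge\varepsilon$. Suppose that such a $\mathbf w$ also satisfies

$$\|w_dz_{d,i}\|_H\le C\|\hat u_dz_{d,i}\|_H\quad\text{for all }d,i. \tag{6}$$

Put $h_d=(\hat u_d-w_d)G_d$. Gauge invariance gives $\mathrm dL(\mathbf u)[\mathbf h]\ge\varepsilon$, and (5) gives $\|\mathbf h\|_H\le C\sqrt m$. Hence $\sqrt m\,\|\nabla L\|_H\ge c\varepsilon$.

On $\{\varepsilon\ge\delta\}$, any fixed $\mathbf w\in\mathcal H$ with $\|\mathbf w-\mathbf u^*\|^2\le\theta\delta$ satisfies (6), with a constant depending on $\delta$. This proves the first claim.

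For the second, let $\varepsilon>0$ and put $\tau_{d,i}=\|\hat u_dz_{d,i}\|_H^2/\varepsilon\ge1$. Testing (3) with $\hat u_dz_{d,i}$ gives $\mathcal K_d(v_{d,i},\tau_{d,i})\le C\varepsilon$. By (A1), a large constant $M$ gives

$$\sum_{d,i}\mathcal K_d(v_{d,i},M\tau_{d,i})\le\theta\varepsilon .$$

Define $\mathbf w$ by letting $w_dz_{d,i}$ be the corresponding minimizers in (3). Then $\|\mathbf w-\mathbf u^*\|^2\le\theta\varepsilon$ and $\|w_dz_{d,i}\|_H^2\le M\tau_{d,i}\theta\varepsilon$, which is (6). $\square$

For $\lambda\in(0,1]$, let $P_d$ be the spectral projector of $K_d$ on $(0,\lambda]$, and let $Q_d=I-P_d$. These are orthogonal projectors in both $L^2$ and $H_d$, and $\|Q_dw\|_H^2\le\|w\|^2/\lambda$. By the spectral formula in (3) and by (A1) with $\tau=1$,

$$\|P_dv\|^2+\lambda\|Q_dv\|_H^2\le2\mathcal K_d(v,1/\lambda)\le C\lambda^{s_d}\|v\|^2\qquad(v\in\mathcal V_d). \tag{7}$$

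**Lemma 4** (High frequencies). *Under (A1), on $\mathcal B$,*

$$-\langle P_du_d,\nabla_dL\rangle_H\le C\lambda^{s_d}+C\,\omega_d(\lambda)\,\varepsilon,\qquad\text{where }\ \omega_d(\lambda):=\|P_dS(Y-F^*)\|\to0\ \text{ as }\lambda\to0.$$

*Proof.* Replacing $u_d$ by $P_du_d$ replaces $F$ by $P_dF$. So the left side equals

$$\langle S(F^*-F),P_dF\rangle+\langle S(Y-F^*),P_dF\rangle .$$

Since $S$ commutes with $P_d$, completing the square bounds the first term by $\frac14\langle SP_dF^*,P_dF^*\rangle$. This is at most $C\lambda^{s_d}$ by (7).

For the second term, let $\tilde F$ be obtained from $F^*$ by replacing $u_d^*$ with $P_d\hat u_d$. Stationarity of $\mathbf u^*$ gives $\langle S(Y-F^*),\tilde F\rangle=0$. The function $P_dF-\tilde F$ lies in the range of $P_d$, and its norm is at most

$$C\|P_d\hat u_d\|\sqrt\varepsilon\le C(\lambda^{s_d/2}+\sqrt\varepsilon)\sqrt\varepsilon\le C(\lambda^{s_d}+\varepsilon).$$

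This gives the bound. Finally, $\omega_d(\lambda)\to0$ because $K_d$ is injective. $\square$

Next we define the *imbalance* $\Delta(\mathbf u)$. For CP, it is the list of numbers $\|u_{d,r}\|_H^2-\|u_{d+1,r}\|_H^2$. For TT, expand $u_d$ in an orthonormal basis of $H_d$, with matrix coefficients $u_d[n]$, and let $\Delta$ be the list of matrices

$$\Delta_d=\sum_nu_d[n]^\top u_d[n]-\sum_nu_{d+1}[n]\,u_{d+1}[n]^\top,\qquad d<D.$$

For a symmetric matrix $\xi$, the gradient of $\frac12\operatorname{tr}(\xi\Delta_d)$ is $(u_d\xi,-\xi u_{d+1})$, an infinitesimal gauge transformation. The analogous statement holds for each CP term. Thus

$$\mathrm d\Delta(\mathbf u)[\nabla L]=0. \tag{8}$$

**Lemma 5** (Balanced factors have a large product). *There is $c_0>0$ such that, for $\mathbf v\in\mathcal H$, $\|\Delta(\mathbf v)\|\le c_0\|\mathbf v\|_H^2$ implies $\|\mathcal I(\mathbf v)\|_H\ge c_0\|\mathbf v\|_H^D$. The norm of $\mathcal I$ is that of $H_1\otimes\cdots\otimes H_D$.*

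*Proof.* Normalize $\|\mathbf v\|_H=1$. The entries of $v_d$ span a space of dimension at most $p_d$, which we embed isometrically in $\mathbb R^{p_d}$. By compactness, it suffices to show that $\Delta(\mathbf v)=0$ implies $\mathcal I(\mathbf v)\ne0$. For CP this is immediate.

For TT, put $\Gamma_d=\sum_nv_d[n]^\top v_d[n]$. These matrices have equal traces, so all are nonzero. Let $\Lambda_d$ be the Gram matrix of the entries of $v_1\cdots v_d$. Then

$$\Lambda_1=\Gamma_1,\qquad \Lambda_{d+1}=\sum_nv_{d+1}[n]^\top\Lambda_dv_{d+1}[n].$$

Suppose that $\ker\Lambda_d=\ker\Gamma_d$. Since $\Delta_d=0$, the columns of each $v_{d+1}[n]$ lie in the range of $\Gamma_d$, where $\Lambda_d$ is positive definite. Hence $\ker\Lambda_{d+1}=\bigcap_n\ker v_{d+1}[n]=\ker\Gamma_{d+1}$. By induction, $\|F(\mathbf v)\|_H^2=\Lambda_D\ne0$. $\square$

**Lemma 6** (Accuracy costs norm). *Assume (A1), (A2) and $\beta<1$. Then $\varepsilon>0$ on $\mathcal B$, and $m\ge c\,\varepsilon^{1-1/\beta}$ there whenever $\varepsilon$ is small enough.*

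*Proof.* Let $\tau\ge1$ satisfy $\tau\varepsilon\le\delta$, where $\delta$ is a small constant. By (A1), $\|T_du_d^*\|\le C\tau^{-1/2}$. Also $\|T_de_d\|\le\|e_d\|\le C\sqrt\delta\,\tau^{-1/2}$. Multilinearity gives

$$\|T_1\cdots T_D(F-F^*)\|\le C\sqrt\delta\,\tau^{-D/2}.$$

For small $\delta$, (A2) and the bound $\|T_dw\|^2\le\tau^{-1/s_d}\|w\|_H^2$ yield

$$c\,\tau^{-D}\le\|T_1\cdots T_DF\|^2\le C\prod_d\|T_du_d\|^2\le Cm^D\tau^{-D/\beta}.$$

So $m\ge c\,\tau^{1/\beta-1}$. If $\varepsilon=0$, letting $\tau\to\infty$ gives a contradiction. Otherwise take $\tau=\delta/\varepsilon$. $\square$

### A.5 Proof of Theorems 1 and 2

We treat flows and descent sequences together. For a sequence, times range over the $t_k$, and $\int_0^{t_k}h\,dt$ means $\sum_{j<k}\eta_jh(t_j)$. Since $\eta_j\le1$, this changes integrals of powers of $1+t$ by bounded factors only. In both cases,

$$\int_{t'}^t\|\nabla L\|_H^2\le2\big(L(t')-L(t)\big),\qquad \|\mathbf u(t)-\mathbf u(t')\|_H^2\le2(t-t')\big(L(t')-L(t)\big). \tag{9}$$

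In particular, the flow exists for all time and $m\le C(1+t)$. Since $\int dt/(1+t)$ diverges,

$$\liminf_{t\to\infty}\sqrt m\,\|\nabla L\|_H=0. \tag{10}$$

For a bounded quadratic map $\mathcal Q$ on $\mathcal H$, we also have

$$\mathcal Q(\mathbf u(t))=\mathcal Q(\mathbf u(0))-\int_0^t\mathrm d\mathcal Q[\nabla L]+O(\|\mathcal Q\|). \tag{11}$$

The error is zero for the flow. For a sequence it is bounded because $\sum_k\eta_k^2\|\nabla L(\mathbf u_k)\|_H^2\le2L(0)$.

**Convergence.** By (10), Lemma 3 and monotonicity, $\varepsilon\to0$. Then (2) gives $F\to F^*$, and (9) gives $m=o(t)$. Shift time so that the trajectory stays in $\mathcal B$ from time zero, with $\varepsilon(0)\le1$ as small as needed. If $\varepsilon$ ever vanishes, the trajectory stops and (i) is trivial, so assume that it does not.

**A norm bound implies a loss bound.** Under (A1), Lemma 3 gives

$$\frac1{\varepsilon(t)}\ge\frac1{\varepsilon(0)}+c\int_0^t\frac{dt'}{m(t')}.$$

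For a sequence, this follows from (4) and $1/\varepsilon_{k+1}-1/\varepsilon_k\ge(\varepsilon_k-\varepsilon_{k+1})/\varepsilon_k^2$. Consequently, for $A\ge1$,

$$m(t)\le A(1+t)^{1-\beta}\ \text{ on }[0,T]\quad\Longrightarrow\quad\varepsilon(t)\le CA(1+t)^{-\beta}\ \text{ on }[0,T], \tag{12}$$

where $C$ is independent of $A$ and $T$.

**The norm bound.** Suppose that $m(t)/(1+t)^{1-\beta}$ is unbounded. Choose times $T\to\infty$ at which this ratio equals its running maximum $A$, with $A\to\infty$. Put

$$y=\frac{m(T)}{1+T}=A(1+T)^{-\beta}.$$

Then $y\to0$ and $m(T)\to\infty$. By (12) and $\beta<1$,

$$\varepsilon(T)\le Cy,\qquad\int_0^T\varepsilon\,dt\le C\,m(T).$$

Fix a small $\delta>0$, and cut axis $d$ at $\lambda_d=(\delta y)^{1/s_d}$. These cutoffs tend to zero. Lemma 4 and (11) give

$$\|P_du_d(T)\|_H^2\le C+C\delta yT+C\omega_d(\lambda_d)\,m(T)\le\big(C\delta+o(1)\big)\,m(T).$$

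Let $\mathbf v=(Q_du_d(T))_d$. By orthogonality, $\Delta(\mathbf v)=\Delta(\mathbf u(T))-\Delta\big((P_du_d(T))_d\big)$. The first term is bounded, by (8) and (11). Hence, for a sufficiently small fixed $\delta$ and all large $T$ in our sequence, $\|\mathbf v\|_H^2\ge m(T)/2$ and Lemma 5 applies to $\mathbf v$.

The projectors commute with gauge transformations, so $\mathcal I(\mathbf v)=\mathcal I\big((Q_d\hat u_d(T))_d\big)$. Using (7) for $u_d^*$, and $\|Q_de_d\|_H^2\le C\varepsilon(T)/\lambda_d$, we obtain

$$c\,m(T)^D\le\prod_d\|Q_d\hat u_d(T)\|_H^2\le C\prod_d\frac{\lambda_d^{s_d}+\varepsilon(T)}{\lambda_d}\le C_\delta\prod_dy^{1-1/s_d}=C_\delta\,y^{D(1-1/\beta)}.$$

Since $m(T)=(1+T)y$, this says that

$$1+T\le Cy^{-1/\beta}=CA^{-1/\beta}(1+T).$$

This contradicts $A\to\infty$. So $m(t)\le C(1+t)^{1-\beta}$, and (12) proves (i).

**Lower bounds.** Insert the two upper bounds, one at a time, into Lemma 6. This gives $\varepsilon\ge ct^{-\beta}$ and $m\ge ct^{1-\beta}$, which proves (ii).

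**Sizes of the factors.** Under (U), testing (3) with $\hat u_dz_{d,i}$ gives

$$\|\hat u_dz_{d,i}\|_H^2\ge\tau\,(c\,\tau^{-s_d}-C\varepsilon)\qquad(\tau\ge1).$$

Take $\tau^{-s_d}$ to be a large constant multiple of $\varepsilon$. The right side is then at least $c\,\varepsilon^{1-1/s_d}$. Since $\|\hat u_dz_{d,i}\|\le C$, identity (5) gives

$$\|u_d\|^2\le C\varepsilon^{1/s_d-1}\|u_d\|_H^2\le Ct^{1-\beta/s_d}.$$

These exponents sum to zero, while $\prod_d\|u_d\|\ge c\|F\|\ge c$ for large $t$. So each bound is two-sided, which proves (iii).

**Backtracking.** If $t_k$ were bounded, (9) would bound the iterates. The gradient is Lipschitz on bounded sets, so the steps would be bounded below, a contradiction. Thus backtracking produces a descent sequence.

Now assume (U), and that the sequence eventually stays in $\mathcal B$. Put

$$\rho_d^2=(1+t_k)^{1-\beta/s_d},\qquad a=\beta/s_{\min}\ge1,\qquad \Lambda=(1+t_k)^{a-1}.$$

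Since $\prod_d\rho_d=1$, the factors $u_d/\rho_d$ are a gauge transform of $\mathbf u_k$. They are bounded in $L^2$ by (iii). A step of size $\eta$ moves them by $h_d=-\eta\nabla_dL/\rho_d$, and

$$\|h_d\|\le C\eta\Lambda,\qquad\|h_d\|^2\le C\eta^2\Lambda\|\nabla L\|_H^2 .$$

For $\eta\Lambda\le1$, Taylor's formula on a bounded subset of $L^2$ gives

$$L(\mathbf u_k-\eta\nabla L)\le L(\mathbf u_k)-\eta(1-C\eta\Lambda)\|\nabla L\|_H^2 .$$

Hence $\eta_k\ge c/\Lambda$, and by convexity $(1+t_{k+1})^a-(1+t_k)^a\ge c$. Therefore $\varepsilon(\mathbf u_k)\le Ct_k^{-\beta}\le Ck^{-s_{\min}}$. If all $s_d=s$, the matching lower bound follows from (ii) and $t_k\le k$. $\square$

### A.6 Proof of Corollary 1 and Proposition 2

**Corollary 1.** Consider step functions $v$ that vanish at $0$ and have jumps in a fixed finite set. For these,

$$\mathcal K_d(v,\tau)\asymp|Jv|^2\tau^{-1/2}.$$

For the upper bound, replace each jump by a ramp of width $h\asymp\tau^{-1/2}$. For the lower bound, look at the interval of length $2h$ around the largest jump. If $w$ oscillates there by at least half that jump, then $\|w'\|^2\ge c|Jv|^2/h$. Otherwise $\|w-v\|^2\ge c|Jv|^2h$.

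Every $v$ in the finite-dimensional space $\mathcal V_d$ is such a step function plus a function of $H^1$ norm at most $C\|v\|$. Moreover, $\mathcal K_d(\cdot,\tau)^{1/2}$ is a norm, and $\mathcal K_d(v,\tau)\ge c\|v\|^2/\tau$. The triangle inequality gives

$$\mathcal K_d(v,\tau)\asymp|Jv|^2\tau^{-1/2}+\|v\|^2\tau^{-1}.$$

So (A1) holds with $s_d=1/2$ on the $q$ axes and $s_d=1$ on the others, and $\beta=D/(D+q)$. On $\mathcal V_d$, the form $\tau\|T_dv\|^2$ dominates $c|Jv|^2$ in the first case and $c\|v\|^2$ in the second. Taking tensor products, a nonzero iterated jump implies (A2). Theorem 1 now applies. $\square$

**Proposition 2.** Since $f_0$ is centered, $2L_\infty(t)\ge\|e^{-t\mathbf K_\infty}Y\|^2$. Put

$$N(\tau)=\langle Y,(I+\tau\mathbf K_\infty)^{-1}Y\rangle .$$

By the integral formula in (3), $L_\infty(t)=o(t^{-b})$ with $b<1$ would imply $N(\tau)=o(\tau^{-b})$. It therefore suffices to bound $N$ from below.

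Choose $d$ with $s_d=s_{\min}$. Since $C_d\preceq K_d$, we have $\mathbf K_\infty\preceq CK_d$. By (A1), each other $T_{d'}$ has norm at most $C\tau^{-1/2}$ on $\mathcal V_{d'}$. So (A2) gives $\|T_dY\|^2\ge c/\tau$. Operator monotonicity of the inverse now gives $N(\tau)\ge c\,\tau^{-s_{\min}}$.

For ReLU, let $\psi$ be the odd function equal to $3$ on $(0,\frac12)$, to $-1$ on $(\frac12,1)$, and to zero beyond. It annihilates affine functions, and $\int_0^1\psi=1$. For an interior point $z$, put $\psi_h(x)=h^{-1/2}\psi((x-z)/h)$. Then $h^{-1/2}\langle v,\psi_h\rangle$ tends to the jump of $v$ at $z$.

The features of a neuron are orthogonal to $\psi_h$ unless $|wz+b|\le|w|h$. Given $w$, this event has probability $O(|w|h)$. On it, the pairing of $\psi_h$ with $\varphi(wx+b)$ is $O(|w|h^{3/2})$, and its pairings with the two derivative features are $O(h^{1/2})$. Hence

$$\langle\psi_h,C_d\psi_h\rangle\le Ch^4,\qquad\langle\psi_h,K_d\psi_h\rangle\le Ch^2 .$$

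Let $\Psi$ be the product of $q$ such functions, centered where the iterated jump is nonzero, times a fixed function of the remaining variables that pairs nontrivially with this jump. For small $h$,

$$\langle Y,\Psi\rangle^2\ge ch^q,\qquad\|\Psi\|\le C,\qquad\langle\Psi,\mathbf K_\infty\Psi\rangle\le Ch^{4q-2}.$$

With $\tau=h^{2-4q}$, the Cauchy–Schwarz inequality gives

$$N(\tau)\ge\frac{\langle Y,\Psi\rangle^2}{\langle\Psi,(I+\tau\mathbf K_\infty)\Psi\rangle}\ge c\,\tau^{-q/(4q-2)}.\qquad\square$$

### A.7 Proof of Theorem 3

For part (a), put $L_\gamma=L+\frac\gamma2m$. We show that its flow converges, that the limit almost surely has a positive semidefinite Hessian, and that all such critical points lie in $\mathcal B$ when $\gamma$ is small.

**The penalized flow converges.** The orbit is bounded because $L_\gamma$ decreases. It solves $\dot u_d=-\gamma u_d-K_d\partial_dL$, and $K_d:L^2\to H_d$ is compact. Variation of constants shows that the orbit is precompact.

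We use the Łojasiewicz–Simon theorem (Chill, 2003): if a real-analytic function on a Hilbert space has a Fredholm Hessian at each critical point, then every precompact orbit of its gradient flow converges to a critical point. It applies because $L_\gamma$ is a polynomial whose Hessian is $\gamma I$ plus a compact operator.

**Strict saddles are avoided.** Consider a critical point whose Hessian has negative eigenvalues. There are finitely many, say all at most $-2a<0$. Let $\Pi$ be their spectral projector. Choose a closed ball about the point on which the Hessian changes by at most $a/2$.

Let $\mathbf h(t)$ be the difference of two orbits that stay in this ball, and put $\chi(\mathbf h)=\|\Pi\mathbf h\|_H^2-\|(I-\Pi)\mathbf h\|_H^2$. Then

$$\dot\chi\ge4a\|\Pi\mathbf h\|_H^2-a\|\mathbf h\|_H^2\ge a\chi .$$

Since $\chi$ is bounded, it is never positive.

Let $Z$ be the closed set of initial points whose orbits stay in the ball from an integer time $n$ on. Let $\Phi_n$ be the time-$n$ map. It is $C^1$, with an invertible derivative. The Cameron–Martin space of the initialization is dense, so for each $\mathbf z\in Z$ it contains a vector $\mathbf h$ with $\chi(\mathrm d\Phi_n(\mathbf z)\mathbf h)>0$.

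In a small ball about $\mathbf z$, the set $Z$ therefore meets each line parallel to $\mathbf h$ at most once. The conditional laws on these lines are nondegenerate one-dimensional Gaussians, so this part of $Z$ has probability zero. By separability, countably many such balls cover $Z$. Likewise, the interiors of countably many of the original balls cover all strict saddles. Thus the limit almost surely has a positive semidefinite Hessian.

**The remaining critical points are nearly optimal.** Take any sequence $\gamma\to0$ and any critical points of $L_\gamma$ with positive semidefinite Hessians. Write $F=UV^\top$, where $U$ and $V$ map $\mathbb R^R$ into $L^2$. It suffices to show that a subsequence of $F$ tends to $Y_R$, because $\mathcal B$ is an open sublevel set of $L$.

Stationarity means $\gamma\mathbf u=-\nabla L$. By (8), this gives $\Delta(\mathbf u)=0$. For every spectral projector $P_d$, including the identity, it also gives

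$$\gamma\|P_du_d\|_H^2=\langle P_d(Y-F),P_dF\rangle .$$

Consequently

$$\|P_dF\|\le\|P_dY\|,\qquad\gamma\|P_du_d\|_H^2\le\tfrac14\|P_dY\|^2 . \tag{13}$$

The $Q_d$ have finite rank, so the first bound makes the sequence $F$ precompact in $L^2$. Pass to a subsequence with $F\to\bar F$.

We claim that $\gamma m\to0$. Otherwise $\gamma m\ge c$ along a subsequence, and $m\to\infty$. By (13), a sufficiently small fixed cutoff $\lambda$ makes Lemma 5 applicable to $(Q_1u_1,Q_2u_2)$. This gives $cm\le\|Q_1Q_2F\|_H\le\|Y\|/\lambda$, a contradiction.

Put $E=Y-\bar F$. Since $K_1(Y-F)F^\top=\gamma UU^\top\to0$, injectivity gives $E\bar F^\top=0$. Similarly $E^\top\bar F=0$. So singular value decompositions of $\bar F$ and $E$ together form one of $Y$. By the gap assumption, it remains to prove that $\|E\|_{\rm op}\le\sigma_R(\bar F)$. We may assume $E\ne0$.

Let $\nu=\sqrt{\gamma/(1+m)}$, so that $\gamma/\nu=\nu(1+m)\to0$. Append the block $\sqrt\nu\,I_R$ below $U$ and below $V$, obtaining $U_\nu$ and $V_\nu$. The operator $U_\nu V_\nu^\top$ has rank $R$ and differs from $F\oplus0$ by $o(1)$. Its $R$-th singular value $\sigma>0$ therefore tends to $\sigma_R(\bar F)$.

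Write the corresponding unit singular vectors as $U_\nu\xi$ and $V_\nu\zeta$. Then $V_\nu^\top V_\nu\zeta=\sigma\xi$, so

$$\zeta^\top\xi=1/\sigma,\qquad\|U\xi\|\le1,\qquad\|V\zeta\|\le1,\qquad|\xi|^2,\,|\zeta|^2\le1/\nu .$$

Fix $f\in H_1$ and $g\in H_2$ of unit $L^2$ norm. The Hessian in the direction $(f\zeta^\top,g\xi^\top)$ is nonnegative, which gives

$$\frac2\sigma\langle f,(Y-F)g\rangle\le\|f(V\zeta)^\top+(U\xi)g^\top\|^2+\frac\gamma\nu\big(\|f\|_H^2+\|g\|_H^2\big).$$

Passing to the limit,

$$\langle f,Eg\rangle\le\sigma_R(\bar F)\,\big(1+\limsup|\langle f,U\xi\rangle|\big). \tag{14}$$

By density, (14) first gives $\|E\|_{\rm op}\le2\sigma_R(\bar F)$. Hence $\bar F$ has rank $R$. The range of $U$ is then eventually that of $F$, and its projector converges to the range projector $\bar\Pi$ of $\bar F$. So the limit superior in (14) is at most $\|\bar\Pi f\|$.

Finally, let $(f,g)$ approach in $L^2$ a top singular pair of $E$, whose left vector is annihilated by $\bar\Pi$. This gives $\|E\|_{\rm op}\le\sigma_R(\bar F)$ and proves (a).

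**Part (b).** Write

$$Y=\|Y\|\bigotimes_dy_d,\qquad F=\alpha\bigotimes_dn_d,\qquad n_d=u_d/\|u_d\|,$$

with unit vectors $y_d$, and put $c_d=\langle n_d,y_d\rangle$. Once $L\le\frac12\|Y\|^2-c$, the number $\alpha=\|F\|$ is bounded above and away from zero. We have

$$\|u_d\|\,\partial_dL=\alpha\Big(\alpha n_d-\|Y\|\,y_d\prod_{d'\ne d}c_{d'}\Big).$$

Along times given by (10), $K_d^{1/2}$ applied to this bounded vector tends to zero. By injectivity, the vector tends weakly to zero. Pairing it with $y_d$ and multiplying by $c_d/\alpha$ gives

$$\alpha c_d^2-\|Y\|\prod_{d'}c_{d'}\to0 .$$

Along the same times $\langle u_d,\nabla_dL\rangle_H\to0$, which gives $\alpha-\|Y\|\prod_{d'}c_{d'}\to0$. Hence $c_d^2\to1$ for every $d$, and

$$2L=\Big(\alpha-\|Y\|\prod_dc_d\Big)^2+\|Y\|^2\Big(1-\prod_dc_d^2\Big)\to0 .$$

By Lemma 2(b), the trajectory enters $\mathcal B$.

If $u_1(0)=0$, the initial loss is $\frac12\|Y\|^2$. The initial gradient is nonzero whenever $\langle u_d(0),y_d\rangle\ne0$ for all $d\ge2$, which holds almost surely. The loss then drops below $\frac12\|Y\|^2$ immediately. $\square$
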